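# Fuzzy Difference-in-Discontinuities with Changing Compliers: Minimax Theory for Any Number of Confounding Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a fuzzy regression discontinuity design in which a new policy shares its cutoff with older policies, individuals select on unobserved gains, and take-up rates follow an arbitrary path across cohorts. We add up the absolute bias of an estimand over the $G$ cohorts at which the new policy could have started, and ask how small this total can be. With one confounding policy and monotone take-up, the answer is of order $\sqrt{\log G}$, and a linear estimand attains it. With $B\ge3$ bundles of confounding policies, chosen by additive random utility with unknown tastes and unobserved utility shifts, it lies between $(\log G)^{B-2}$ and $(\log G)^{B+3/2}$. The bias at a typical date is therefore $1/G$ up to logarithms, for any number of confounding policies. No equal-jump, overlap or rank condition is needed, and effects may interact freely. If only cyclic flows between bundles are ruled out, the answer is $G^{1-1/(B-1)}$. The main step shows that under additive random utility, the mean outcome as a function of the choice shares has nearly one-dimensional metric entropy. We also provide estimators and confidence intervals.

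**Keywords:** Fuzzy difference-in-discontinuities, confounding policies, random utility, metric entropy, online learning.

**JEL classification:** C14, C21, C26, C35.

## 1 Introduction

This paper determines how accurately the effect of a new policy can be recovered when it shares a cutoff with older policies whose participants change from cohort to cohort. The starting point is Galindo-Silva, Somé and Tchuente (2021, henceforth GST), who subtract the fuzzy regression discontinuity (RD) estimand of a pre-reform cohort from that of a post-reform cohort. Under selection on unobservables, their argument needs take-up of the policies to jump by equal amounts. It also needs the old policy to have the same average effect on the compliers of both cohorts. This is hard to defend once take-up moves. If enrollment jumps from 10% to 50% in one cohort and from 50% to 90% in another, the jumps are equal, but under monotonicity the two complier groups have no type in common.

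Our approach uses a sequence of cohorts observed at the same cutoff. The distribution of individual types, and the effects of the old policies on each type, are stable. Take-up rates may drift or break in any way. No method can then be accurate at every reform date, since the reform may coincide with the arrival of entirely new compliers. We therefore sum the absolute bias over all $G$ possible dates. Let $B$ be the number of feasible bundles of old policies, counting the empty bundle. The smallest worst-case total bias has the following order.

| Restriction on selection across cohorts | Total bias |
|---|---|
| None, even if take-up rates never change | $G$ |
| No cyclic flows between bundles, $B\ge3$ | $G^{1-1/(B-1)}$ |
| Additive random utility, $B\ge3$ | between $(\log G)^{B-2}$ and $(\log G)^{B+3/2}$ |
| One old policy, monotone take-up | $\sqrt{\log G}$ |

The third row is the main result. Under the standard model of discrete choice, each additional confounding policy costs only logarithmic factors. This holds although the taste distribution is unrestricted and the utility shifts are never observed. The reason is that any population can be replaced, to accuracy $\varepsilon$ at all utility shifts simultaneously, by roughly $1/\varepsilon$ individuals, and few such small populations behave differently from one another. The second row shows that the natural multivalued version of monotonicity does not give this conclusion.

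The sharp difference-in-discontinuities design is due to Grembi, Nannicini and Troiano (2016); see also Eggers et al. (2018). Picchetti, Pinto and Shinoki (2024) develop inference and sensitivity analysis for it. Leventer and Nevo (2024) use several periods when the confounding jump follows a trend of known form. Both papers assume sharp assignment. Fuzzy versions are studied by GST and Millán-Quijano (2020). We know of no earlier result that controls the bias when the compliers change arbitrarily.

The paper also relates to work on instruments with multiple treatments. Kline and Walters (2016), Hull (2018) and Caetano, Caetano and Escanciano (2020) separate effects through variation in first stages, restricting how complier effects vary across groups. Lee and Salanié (2018) allow general heterogeneity but use continuous instruments. With discrete instruments, Mogstad, Santos and Torgovitsky (2018) and Kamat, Norris and Pecenco (2023) compute bounds for a given design. We obtain guarantees that hold for every path of first stages, with matching or nearly matching lower bounds.

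Several ideas come from elsewhere. Chen (2023) connected averaging over treatment dates with online learning, in a study of synthetic control. When nobody takes the single old policy below the cutoff, the order $\sqrt{\log G}$ follows from Long (2000). Our aggregation rule is the weighted majority algorithm of Littlestone and Warmuth (1994), run at several scales in the spirit of Cesa-Bianchi and Lugosi (1999) and Daskalakis and Golowich (2022). The discrepancy bounds are those of Larsen (2014) and Matoušek, Nikolov and Talwar (2020). The closest precedent for our entropy bound is the bound for multivariate distribution functions of Blei, Gao and Li (2007). There the coordinates are known, whereas here they are an unknown transformation of the observed shares.

Section 2 develops the theory. Section 3 applies the entropy bound to multinomial selection models. Section 4 discusses the limits of the results.

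## 2 Theory: Separating a New Policy from Confounding Policies Whose Take-Up Changes

There are cohorts $c=0,\dots,G$, with $G\ge2$, and a forcing variable $X$ with cutoff $t$. Each individual holds a bundle $M\in\{0,\dots,B-1\}$ of confounding policies, where $0$ is the empty bundle. With $K$ non-exclusive policies, $B\le2^K$. The policy of interest, $O\in\{0,1\}$, is first offered to cohort $T\in\{1,\dots,G\}$. Potential outcomes $Y_c(o,m)$ lie in $[0,1]$. The letters $C$ and $\kappa$ denote positive constants that depend only on $B$.

**Assumption 1.** For each $c$ there is a random vector $(Y_c(\cdot,\cdot),M_c^-,M_c^+,O_c^-,O_c^+)$ whose law does not depend on $T$. As $x\to t^\pm$, the law of $(Y,O,M)$ given $X=x$ in cohort $c$ converges to that of $(Y_c(0,M_c^\pm),0,M_c^\pm)$ if $c<T$, and to that of $(Y_c(O_c^\pm,M_c^\pm),O_c^\pm,M_c^\pm)$ if $c\ge T$.

This is the RD continuity condition of Hahn, Todd and van der Klaauw (2001). It also says that the reform does not itself change take-up of the old policies.

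**Assumption 2.** $O_c^+\ge O_c^-$, $\rho_c=P(O_c^+>O_c^-)>0$, and $M_c^+=M_c^-$ whenever $O_c^-=1$.

The last condition holds if the new policy is unavailable below the cutoff. It also holds if the new policy is reserved for participants in a single old policy with $M_c^+\ge M_c^-$, as in GST's Medicare application. Selection into $O$ is otherwise free.

The parameter of interest is the effect on the new policy's compliers,

$$\tau_T=E\big[Y_T(1,M_T^+)-Y_T(0,M_T^+)\mid O_T^+>O_T^-\big].$$

Define the *confounding jump* $J_c=E[Y_c(0,M_c^+)-Y_c(0,M_c^-)]$. It is the observed jump in the mean outcome when $c<T$. By Assumption 2, $Y_T(O_T^-,M_T^+)-Y_T(O_T^-,M_T^-)$ equals $Y_T(0,M_T^+)-Y_T(0,M_T^-)$. Hence the observed jump in cohort $T$ is

$$\Delta_T=\rho_T\tau_T+J_T.$$

An *estimand* $\tilde\tau_T$ is any function of the observable distributions under reform date $T$. Since $\Delta_T$ and $\rho_T$ are observable, it can be written as $(\Delta_T-\tilde J_T)/\rho_T$. Its *total bias* is

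$$\sum_{T=1}^G\rho_T|\tilde\tau_T-\tau_T|=\sum_{T=1}^G|\tilde J_T-J_T|.$$

If the total bias is $b$, then $|\tilde J_T-J_T|\le b/(\alpha G)$ at all but a fraction $\alpha$ of dates. If the date is random with $P(T=c)\le\Gamma/G$, the expected error is at most $\Gamma b/G$.

**Assumption 3.** Individuals have an unobserved type $U$, of any dimension, with the same law in every cohort. Take-up satisfies $M_c^\pm=D_c^\pm(U)$, and $E[Y_c(0,m)-Y_c(0,0)\mid U]$ does not depend on $c$.

This is GST's stability condition, imposed on types instead of complier groups. Outcome levels may change across cohorts, and differently for each type.

We call a map $D$ from types to bundles a *take-up rule*. Let $\mu(u,m)=E[Y_0(0,m)\mid U=u]$. Write $p(D)$ for the vector of bundle shares under $D$, and $y(D)=E\,\mu(U,D(U))$. Assumption 3 gives

$$J_c=y(D_c^+)-y(D_c^-).\tag{1}$$

The shares $p_c^\pm=p(D_c^\pm)$ are observable in every cohort.

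**Assumption 4.** For any two of the rules $D_c^\pm$, say $D$ and $D'$, the bundles can be ranked so that $D'(u)$ is above $D(u)$ whenever the two differ.

The ranking may depend on the pair. Thus the assumption only excludes cyclic flows between bundles. For $B=2$ it is the usual monotonicity condition, applied across cohorts as well as across the cutoff.

**Assumption 4′.** There are tastes $V(u)\in\mathbb R^B$ and shifts $v_c^\pm\in\mathbb R^B$ such that $D_c^\pm=D_{v_c^\pm}$, where

$$D_v(u)=\arg\max_m\{V_m(u)+v_m\}$$

and ties go to the lowest label.

This is additive random utility. Neither the law of $V$ nor the shifts are known. Utility attaches to whole bundles, so policies may be complements or substitutes. The model contains the case in which each policy has its own threshold-crossing rule. For $B=2$ it is equivalent to Assumption 4, as in Vytlacil (2002).

**Lemma 1** (Shares control mean outcomes). *Any two rules $D_v,D_{v'}$ have the ranking property of Assumption 4. Any two rules $D,D'$ with that property satisfy*

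$$|y(D')-y(D)|\le\Lambda\,\|p(D')-p(D)\|_1,\qquad\Lambda=(B-1)/2.$$

**Proof.** Suppose $D_v(u)=a\ne b=D_{v'}(u)$. Then $V_a+v_a\ge V_b+v_b$ and $V_b+v_b'\ge V_a+v_a'$, and the tie-breaking rule makes one inequality strict. Hence $v_b'-v_b>v_a'-v_a$, and we can rank bundles by $v_m'-v_m$.

For the second claim, let $r(m)\in\{0,\dots,B-1\}$ be the rank of $m$. Since $0\le\mu\le1$,

$$|y(D')-y(D)|\le P(D\ne D')\le E[r(D')-r(D)]=\sum_m\big(r(m)-\Lambda\big)\big(p_m(D')-p_m(D)\big),$$

and $|r(m)-\Lambda|\le\Lambda$. ∎

### 2.1 One Confounding Policy: Identification

Let $B=2$, as in GST, and let $p_c^\pm$ denote the scalar take-up rates. The first-stage jump is $q_c=p_c^+-p_c^-$. The compliers of cohort $c$ are described by the function

$$h_c=\mathbf 1_{[0,p_c^+)}-\mathbf 1_{[0,p_c^-)}\in L^2[0,1].$$

Suppose $q_0\ne0$. We choose weights that reproduce cohort $T$'s compliers as closely as possible:

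$$d_T=\min_w\Big\{\Big\|h_T-\sum_{c<T}w_ch_c\Big\|_2:\ \sum_{c<T}w_cq_c=q_T\Big\},\qquad\tilde J_T=\sum_{c<T}w_cJ_c.\tag{2}$$

This is a least squares problem in the first stages alone. For $T=1$ it gives the formula in GST's Theorem 3(a), which becomes their difference of Wald ratios when jumps are equal. Let $\sigma\le1$ be the standard deviation of $\mu(U,1)-\mu(U,0)$.

**Theorem 1** (One confounding policy). *Under Assumptions 1 to 4, the estimand (2) satisfies $|\tilde J_T-J_T|\le\sigma d_T$ at every date, and*

$$\sum_{T=1}^G|\tilde J_T-J_T|\le\sigma\sqrt{\frac1{2q_0^2}+\log G}.$$

**Proof.** The sets $\{D_c^\pm=1\}$ are nested. Add the empty set and the whole type space to this chain. For consecutive sets $A\subset A'$, define $\psi$ on $[P(A),P(A'))$ as the mean of $\mu(U,1)-\mu(U,0)$ over $A'\setminus A$. Then $|\psi|\le1$ and $J_c=\langle\psi,h_c\rangle$. With $\bar\psi=\int\psi$, Jensen's inequality gives $\|\psi-\bar\psi\|_2\le\sigma$.

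Put $g_c=h_c-(q_c/q_0)h_0$, so that $\int g_c=0$. The feasible residuals in (2) are exactly the elements of $g_T+\operatorname{span}(g_1,\dots,g_{T-1})$. The optimal residuals $z_T$ are therefore the Gram–Schmidt residuals of $g_1,\dots,g_G$. They are orthogonal, have norms $d_T$, and satisfy $J_T-\tilde J_T=\langle\psi-\bar\psi,z_T\rangle$. This proves the first claim. For suitable signs $s_T$,

$$\sum_T|\tilde J_T-J_T|=\Big\langle\psi-\bar\psi,\sum_Ts_Tz_T\Big\rangle\le\sigma\Big(\sum_Td_T^2\Big)^{1/2}.\tag{3}$$

Next take any $k$ of the functions $h_c$. Their endpoints cut $[0,1]$ into cells of lengths $\ell_a$. Let $H$ be the matrix of their values on the cells. Each row is, up to sign, a run of consecutive ones, so every minor of $H$ is $0$ or $\pm1$. By the Cauchy–Binet formula, their Gram determinant satisfies

$$\det\big(H\operatorname{diag}(\ell)H'\big)\le\sum_{|A|=k}\prod_{a\in A}\ell_a\le\frac1{k!}.\tag{4}$$

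Let $S\subset\{1,\dots,G\}$ have $k$ elements. The distance from $h_0$ to the span of $g_S=(g_c)_{c\in S}$ is at least $|q_0|$, because every element of that span integrates to zero. Removing earlier vectors can only lengthen a Gram–Schmidt residual. Hence

$$\prod_{T\in S}d_T^2\le\det\operatorname{Gram}(g_S)\le\frac{\det\operatorname{Gram}(h_0,g_S)}{q_0^2}=\frac{\det\operatorname{Gram}(h_0,h_S)}{q_0^2}\le\frac1{q_0^2\,(k+1)!}.$$

Let $x_1\ge x_2\ge\cdots$ be the positive values among the $d_T^2$. Set $a_1=1/(2q_0^2)$ and $a_k=1/(k+1)$ for $k\ge2$. The last display says that all partial sums of $\log(x_k/a_k)$ are nonpositive. Summation by parts then gives

$$\sum_k(x_k-a_k)\le\sum_kx_k\log(x_k/a_k)\le0.$$

Thus $\sum_Td_T^2\le1/(2q_0^2)+\log G$, and (3) completes the proof. ∎

To see the gain, let the complier interval alternate between $[0,\frac12)$ and $[\frac12,1)$, with effects $1$ and $0$. All first-stage jumps are equal. Subtracting the preceding cohort's Wald ratio has total bias $G/2$, while (2) errs only at $T=1$.

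### 2.2 Many Confounding Policies: Identification

With three or more bundles, shares no longer tell us how much two complier groups overlap, so (2) has no direct analogue. Lemma 1 says that the mean outcome is a Lipschitz function of $B-1$ shares. Approximating all such functions within $\varepsilon$ takes a set whose log-cardinality is of order $\varepsilon^{-(B-1)}$. The next theorem shows that additive random utility generates far fewer functions.

By a *population* we mean a law for $U$ together with tastes $V$ and a function $\mu$ with values in $[0,1]$. Lipschitz constants refer to the $\ell_1$ norm.

**Theorem 2** (Entropy of additive random utility). *For each $\varepsilon\in(0,\frac12]$ there is a finite set $\mathcal F_\varepsilon$ of $\Lambda$-Lipschitz functions from the simplex to $[0,1]$, with*

$$\log|\mathcal F_\varepsilon|\le C\,\varepsilon^{-1}\big(\log(1/\varepsilon)\big)^{B+1/2},$$

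*such that for every population some $f\in\mathcal F_\varepsilon$ satisfies*

$$\sup_{v\in\mathbb R^B}\big|y(D_v)-f(p(D_v))\big|\le\varepsilon.$$

The proof uses the following rounding result. It combines inequality (2) of Matoušek, Nikolov and Talwar (2020), which rests on Banaszczyk (1998), with the bound of linear by hereditary discrepancy in Lovász, Spencer and Vesztergombi (1986).

> Let $A=A_1A_2$ have $R\ge2$ rows and $n$ columns. Suppose the rows of $A_1$ have Euclidean norm at most $a$, and the columns of $A_2$ have norm at most $b$. Then for every $x\in[0,1]^n$ there is $x'\in\{0,1\}^n$ with $\|A(x-x')\|_\infty\le C_0\,ab\sqrt{\log R}$, where $C_0$ is absolute.

**Proof.** A *finite population* is a list of equally weighted members $(V_i,Z_i)\in\mathbb R^B\times\{0,1\}^B$, with $\mu(i,m)=Z_{im}$. Fix a large integer $N$.

*Step 1: every population is close to a finite one with at most $2N$ members.* Given $U$, draw Bernoulli variables $Z_m$ with means $\mu(U,m)$. Consider the events

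$$\{D_v=m\}\quad\text{and}\quad\{D_v=m,\ Z_m=1\},\qquad v\in\mathbb R^B,\ 0\le m<B.$$

The first kind have probabilities $p_m(D_v)$. The probabilities of the second kind sum over $m$ to $y(D_v)$. The event $\{D_v=m\}$ is defined by the $B-1$ inequalities

$$V_b-V_m\le v_m-v_b\quad(b\ne m),\qquad\text{strict when }b<m.\tag{5}$$

These events form a Vapnik–Chervonenkis class whose dimension depends only on $B$. The expected uniform error of empirical frequencies in a sample of size $n$ is therefore at most $C/\sqrt n$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Fix a sample of size $n=N^2$ in which all frequencies are within $C/N$ of the probabilities.

Let $A$ be the incidence matrix of the distinct subsets that the events cut from this sample. It has at most $2B(n+1)^{B-1}$ rows. For each pair $(b,m)$, sort the sample by $V_b-V_m$. Each inequality in (5) selects an initial segment of the corresponding order. Put $\ell=1+\lfloor\log_2n\rfloor$. An initial segment is a disjoint union of at most $\ell$ dyadic blocks, and each member lies in at most $\ell$ blocks.

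For each $m$, intersect one block from each of the $B-1$ orders, with or without the further condition $Z_m=1$. Call the results basic sets. Every row of $A$ is a disjoint union of at most $\ell^{B-1}$ basic sets. Every member lies in at most $2B\ell^{B-1}$ of them. This factorizes $A$ with $ab\le\sqrt{2B}\,\ell^{B-1}$.

Round the vector $x=(1/N,\dots,1/N)$ and keep the members with $x_i'=1$. For every event, the number of kept members in it is within $C(\log N)^{B-1/2}$ of $N$ times its probability. Summing over $m$ shows that the number $N'$ of kept members is within $C(\log N)^{B-1/2}$ of $N$. For large $N$, therefore, $N/2\le N'\le2N$. The shares $p^*$ and mean outcome $y^*$ of the kept members satisfy

$$\sup_v\Big\{\|p^*(D_v)-p(D_v)\|_1+|y^*(D_v)-y(D_v)|\Big\}\le C(\log N)^{B-1/2}/N.\tag{6}$$

*Step 2: finite populations behave in few different ways.* Define the *response set* of a finite population as $\{(p^*(D_v),y^*(D_v)):v\in\mathbb R^B\}$. It is determined by the $Z_i$ and by the collection of assignments $(m_1,\dots,m_{N'})$ that some $v$ induces.

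An assignment is induced by some $v$ exactly when the system

$$v_b-v_{m_i}\le V_{i,m_i}-V_{i,b}\qquad(i\le N',\ b\ne m_i;\ \text{strict when }b<m_i)$$

has a solution. These are difference constraints on $B$ unknowns. Such a system is solvable exactly when the right-hand sides have a nonnegative sum around every simple directed cycle, and a positive sum if the cycle contains a strict inequality.

A simple cycle has at most $B$ edges. So every cycle sum belongs to a fixed list of $Q\le B(N'B)^B$ linear forms in the $N'B$ numbers $V_{im}$. The signs of these forms determine the collection of assignments. Now $Q$ linear forms in $N'B$ variables have at most $(2Q+1)^{N'B}$ sign patterns in $\{-,0,+\}^Q$. There are $2^{N'B}$ choices of the $Z_i$. Hence finite populations with at most $2N$ members have at most $\exp(CN\log N)$ distinct response sets.

*Step 3: construction of $\mathcal F_\varepsilon$.* By Lemma 1, each response set is the graph of a $\Lambda$-Lipschitz function on a subset of the simplex. Extend it to the whole simplex with the same constant, by McShane's extension theorem, and clip it to $[0,1]$. Let $\mathcal F_\varepsilon$ contain one extension for each response set. For the extension $f$ that corresponds to the finite population of Step 1,

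$$|y(D_v)-f(p(D_v))|\le|y(D_v)-y^*(D_v)|+\Lambda\|p^*(D_v)-p(D_v)\|_1.$$

By (6), this is at most $\varepsilon$ when $N$ is a sufficiently large multiple of $\varepsilon^{-1}(\log(1/\varepsilon))^{B-1/2}$. Step 2 then gives the bound on $\log|\mathcal F_\varepsilon|$. ∎

We now turn such finite sets into an estimand. For later use, we allow imperfect inputs: numbers $\hat J_c\in[-1,1]$ and share vectors $\hat p_c^\pm$, with errors

$$\delta_c=|\hat J_c-J_c|+\Lambda\|\hat p_c^+-p_c^+\|_1+\Lambda\|\hat p_c^--p_c^-\|_1.$$

Let $\varepsilon_j=2^{-j}$, and let $\mathcal F^1,\dots,\mathcal F^L$ be finite sets of $\Lambda$-Lipschitz functions from the simplex to $[0,1]$. A function $f\in\mathcal F^j$ forecasts $f(\hat p_c^+)-f(\hat p_c^-)$ for cohort $c$. It *misses* if this forecast differs from $\hat J_c$ by more than $3\varepsilon_j$. The *aggregation rule* at date $T$ is as follows.

1. Give each $f\in\mathcal F^j$ the weight $2^{-k}$, where $k$ is its number of misses in cohorts $1,\dots,T-1$.
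2. Let $I_j$ be the closed interval of radius $3\varepsilon_j$ around a weighted median of the forecasts of $\mathcal F^j$ for cohort $T$.
3. Start from $0$ and project successively onto $I_L,I_{L-1},\dots,I_1$. Call the result $\tilde J_T$.

The result lies in $[-1,1]$ and does not use $\hat J_T$.

**Lemma 2** (Aggregation). *Suppose (1) holds and each $\mathcal F^j$ contains some $f_j$ with $|y(D_c^\pm)-f_j(p_c^\pm)|\le\varepsilon_j$ for all $c$. Then*

$$\sum_{T=1}^G|\tilde J_T-\hat J_T|\le6G\,2^{-L}+30\sum_{j=1}^L\varepsilon_j\log_2|\mathcal F^j|+60\sum_{c=1}^G\delta_c.$$

**Proof.** Let $n_j$ count the dates at which $\hat J_T\notin I_j$. At each such date, functions carrying at least half of the weight miss, so the total weight is multiplied by at most $3/4$. The total weight never rises. The forecast of $f_j$ is within $2\varepsilon_j+\delta_c$ of $\hat J_c$, so $f_j$ misses only if $\delta_c>\varepsilon_j$. Comparing its final weight with the total weight gives

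$$n_j\le\tfrac52\big(\log_2|\mathcal F^j|+\#\{c:\delta_c>\varepsilon_j\}\big).$$

Suppose $\hat J_T\in I_1\cap\dots\cap I_j$. After the projection onto $I_j$, the error is at most $6\varepsilon_j$. The remaining projections are onto intervals that contain $\hat J_T$, so they cannot increase it. Thus the error is at most $6\varepsilon_L$ if all intervals contain $\hat J_T$. It is at most $12\varepsilon_j$ if $j$ is the smallest index with $\hat J_T\notin I_j$; for $j=1$ this holds because the error never exceeds $2$.

The total error is therefore at most $6G\varepsilon_L+12\sum_j\varepsilon_jn_j$. Finally, $\sum_{j:\varepsilon_j<\delta_c}\varepsilon_j\le2\delta_c$. ∎

**Theorem 3** (Any number of confounding policies). *Let Assumptions 1 to 3 hold.*

*(a) There is an estimand whose total bias is at most $C(\log G)^{B+3/2}$ whenever Assumption 4′ holds.*

*(b) If $B\ge3$, there is an estimand whose total bias is at most $CG^{1-1/(B-1)}$ whenever Assumption 4 holds.*

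*Both use only $\Delta_T$, $\rho_T$, the earlier jumps $J_c$ and the bundle shares.*

**Proof.** Apply Lemma 2 with exact inputs, so that $\delta_c=0$.

(a) Take $L=\lceil\log_2G\rceil$ and $\mathcal F^j=\mathcal F_{\varepsilon_j}$ from Theorem 2. The total bias is at most $6+C\sum_{j\le L}j^{B+1/2}$.

(b) By Lemma 1 and McShane's theorem, the points $(p_c^\pm,y(D_c^\pm))$ lie on the graph of a $\Lambda$-Lipschitz function from the simplex to $[0,1]$. These functions have uniform $\varepsilon$-nets of log-cardinality at most $C\varepsilon^{-(B-1)}$ (Kolmogorov and Tikhomirov, 1959). Use these nets, with $L=\lceil(\log_2G)/(B-1)\rceil$. The total bias is at most $6G2^{-L}+C2^{L(B-2)}$. ∎

### 2.3 Limits to Identification

The next theorem shows that no estimand does much better, even one that uses the full distribution of the data.

**Theorem 4** (Lower bounds). *For all large $G$ and every estimand, there is a model satisfying Assumptions 1 to 3 in which the total bias is at least:*

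*(a) $\kappa\sqrt{\log G}$, with $B=2$, $q_0=1$ and Assumption 4′;*

*(b) $\kappa(\log G)^{B-2}$, with any given $B\ge3$ and Assumption 4′;*

*(c) $\kappa G^{1-1/(B-1)}$, with any given $B\ge3$ and Assumption 4;*

*(d) $G/4$, with $B=2$, $M_c^+\ge M_c^-$ and the same take-up rates in all cohorts.*

Part (a) is in substance the lower bound of Long (2000). The determinant estimate in part (b) is implicit in Matoušek, Nikolov and Talwar (2020). We include short proofs of both.

**Proof.** In every construction, everyone has $M=O=0$ below the cutoff and $O_c^+=1$. We set $Y_c(1,m)=0$ and let $Y_c(0,m)$ be Bernoulli with mean $\mu(U,m)$. Distributions are constant in $X$ on each side of the cutoff.

We draw the model at random, keeping all shares and $E\mu(U,0)$ nonrandom. Cohorts $c\ge T$ then carry no information about the draw, so $\tilde J_T$ is a function of the observables of earlier cohorts. It suffices to bound the expected total bias.

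(a) Let $U$ be uniform on $[0,1)$, with $\mu(u,0)=0$ and $D_c^+(u)=\mathbf 1\{u<p_c^+\}$. Put $L=\lfloor\log_2(G+1)\rfloor$ and $r=\lceil\sqrt{2L}\rceil$. Start from $\psi_0=\frac12$. For $l<L$, call a dyadic interval $I$ of length $2^{-l}$ *active* if $0<\psi_l<1$ on it. Obtain $\psi_{l+1}$ by adding $\xi_I/(2r)$ on the left half of each active $I$ and subtracting it on the right half, where the $\xi_I$ are independent random signs. Set $\mu(u,1)=\psi_L(u)\in[0,1]$.

Let $p_1^+,\dots,p_{2^L-1}^+$ be the midpoints of all dyadic intervals of lengths $1,\frac12,\dots,2^{1-L}$, longest first. Let $p_c^+=1$ for the other cohorts. A pre-reform cohort reveals only its $J_c$. For the cohort attached to $I$, $J_c$ is a function of earlier signs plus $\mathbf 1\{I\text{ active}\}\,\xi_I|I|/(4r)$. The expected error there is at least $P(I\text{ active})|I|/(4r)$.

For fixed $u$, the sequence $2r(\psi_l(u)-\frac12)$ is a simple random walk stopped at $\pm r$. Kolmogorov's inequality gives $P(I\text{ active})\ge1-L/r^2\ge\frac12$. Summing over $I$ gives $L/(8r)\ge\kappa\sqrt{\log G}$.

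(b) Put $d=B-1$ and $n=\lfloor G^{1/d}\rfloor$. Let $A$ have entries $\mathbf 1\{j\le i\}$, for $i,j\in\{1,\dots,n\}^d$ compared coordinatewise. It is the $d$-fold Kronecker power of the triangular matrix of ones, whose $l$-th singular value is

$$\Big(2\sin\frac{(2l-1)\pi}{4n+2}\Big)^{-1}\ge\frac n{4l}.$$

Let $k$ be the number of tuples of positive integers with $l_1\cdots l_d\le n$. Then $\kappa n(\log n)^{d-1}\le k\le G$, and $A$ has at least $k$ singular values that are no smaller than $4^{-d}n^{d-1}$. By Cauchy–Binet, the squared $k\times k$ minors of $A$ sum to at least $(4^{-d}n^{d-1})^{2k}$. There are at most $(en^d/k)^{2k}$ such minors. Hence some $k\times k$ submatrix $A^*$ has

$$|\det A^*|^{1/k}\ge\frac k{e4^dn}\ge\kappa(\log G)^{B-2}.$$

Let the types be the $k$ columns $j$ of $A^*$, equally likely, with tastes $(j_1,\dots,j_d,0)$. Give cohorts $1,\dots,k$ the shifts $v^+=(-i_1-\frac12,\dots,-i_d-\frac12,0)$, one for each row $i$. In all other cohorts everyone takes bundle $0$. Type $j$ takes the last bundle in the cohort of row $i$ exactly when $j\le i$.

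Let $\mu(j,d)=\psi_j$ be independent and uniform on $[0,1]$, and let $\mu=0$ for the other bundles. Again a pre-reform cohort reveals only its $J_c$. The vector $(J_1,\dots,J_k)'=A^*\psi/k$ has differential entropy $\log|\det A^*|-k\log k$. A variable $W$ has differential entropy at most $\log(2eE|W|)$. The chain rule for entropy therefore gives

$$\log|\det A^*|-k\log k\le\sum_{T=1}^k\log\big(2eE|J_T-\tilde J_T|\big).$$

By the arithmetic–geometric mean inequality, the expected total bias is at least $|\det A^*|^{1/k}/(2e)$.

(c) Label bundles modulo $B$. A type is a pair $(b,u)$, uniform on $\{0,\dots,B-1\}\times[0,1)$. Given $x\in[0,1]^B$, let this type take bundle $b+1$ if $u<x_b$ and bundle $b$ otherwise. Set $\mu((b,u),m)=\mathbf 1\{m=b+1\}$. The shares are $(1-x_b+x_{b-1})/B$, and $y$ is the average of the $x_b$. Adding a constant to every $x_b$ thus changes $y$ but no share.

Put $n=\lceil G^{1/(B-1)}\rceil$. Choose distinct vectors $z_1,\dots,z_G\in\mathbb Z^B$ whose coordinates sum to zero and whose last $B-1$ coordinates lie in $\{0,\dots,n-1\}$. Cohort $0$ takes bundle $0$ on both sides. Above the cutoff, cohort $c\ge1$ uses

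$$x_{c,b}=\frac12+\frac{z_{c,b}+\xi_c/2}{2Bn},$$

where the $\xi_c$ are independent random signs.

Between two such rules, flows occur only between neighboring bundles, in one direction for each pair. A cyclic flow would need all coordinates of $x_c-x_{c'}$ to have the same strict sign. This is impossible, since $z_c-z_{c'}$ has one coordinate at least $1$ and another at most $-1$. Comparisons with the rule under which everyone takes bundle $0$ have no cycles either. So Assumption 4 holds.

Each $J_c$ is a constant plus $\xi_c/(4Bn)$, and $\xi_c$ is independent of earlier cohorts. The expected total bias is at least $G/(4Bn)$.

(d) Take two equally likely types, with $\mu(u,0)=0$ and effects $0$ and $1$. In each cohort, an independent fair coin decides which type takes the policy above the cutoff. Then the $J_c$ are independent and uniform on $\{0,\frac12\}$. ∎

Part (d) explains why selection must be restricted across cohorts. Stable effects, monotonicity within cohorts and identical first stages do not together make additional cohorts useful.

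### 2.4 Estimation and Inference

In practice, each cohort's jumps and shares come from separate RD regressions. Let $\hat J_c\in[-1,1]$ be the estimated outcome jump that cohort $c$ would produce before the reform, and $\hat\Delta_c$ the one it would produce after.

**Assumption 5.** The joint law of $(\hat J_c,\hat\Delta_c,\hat p_c^\pm)_{c\le G}$ does not depend on $T$, and $E\delta_c^2\le\delta^2$ and $E(\hat\Delta_c-\Delta_c)^2\le\delta^2$ for all $c$.

Dependence across cohorts is unrestricted. With $n$ observations per cohort and the usual second-order smoothness conditions, local linear regression gives $\delta$ of order $n^{-2/5}$.

We estimate $\theta_T=\rho_T\tau_T$ by $\hat\theta_T=\hat\Delta_T-\tilde J_T$. Division by an estimate of $\rho_T$ is the usual last step of a fuzzy RD. For general $B$, $\tilde J_T$ is the aggregation rule of Theorem 3(a) with estimated inputs.

For $B=2$ we use a ridge version of (2). Build $\hat h_c$ from the estimated take-up rates, and choose $w$ to minimize

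$$\Big\|\hat h_T-\sum_{c=1}^{T-1}w_c\hat h_c\Big\|_2^2+\lambda\sum_{c=1}^{T-1}w_c^2,\qquad\lambda=\frac{1+\log G}G.$$

Then $\tilde J_T$ is $\sum_cw_c\hat J_c$, clipped to $[-1,1]$. Neither rule requires knowledge of $\delta$.

For inference we use the placebo errors $\eta_c=|\tilde J_c-\hat J_c|$, which are observed for $c<T$. The idea is close to adaptive conformal inference (Gibbs and Candès, 2021). Let $L=\lceil\log_2G\rceil$, fix $\alpha\in(0,\frac12)$, and suppose $s=\lfloor\alpha G/(L+1)\rfloor\ge1$. Let $r_T$ be the smallest $r\in\{2,1,\frac12,\dots,2^{-L}\}$ that is exceeded by fewer than $s$ of $\eta_1,\dots,\eta_{T-1}$. Given the bound $\delta$, define

$$CI_T=\hat\theta_T\pm\big(r_T+2\delta/\sqrt\alpha\big).$$

**Theorem 5** (Estimation and inference). *Let $R_G=(\log G)^{B+3/2}/G+\delta$ for the aggregation rule, and $R_G=\sqrt{\log G}/G+\delta$ for the ridge rule.*

*(a) Under Assumptions 1 to 3, 4′ and 5, $\ G^{-1}\sum_TE|\hat\theta_T-\theta_T|\le CR_G$.*

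*(b) Under Assumptions 1, 2 and 5 alone, $\ G^{-1}\sum_TP(\theta_T\in CI_T)\ge1-2\alpha$. If Assumptions 3 and 4′ also hold, the expected length of every $CI_T$ is at most $C\alpha^{-1}R_G\log G$.*

**Proof.** We have

$$\hat\theta_T-\theta_T=(\hat\Delta_T-\Delta_T)-(\hat J_T-J_T)+(\hat J_T-\tilde J_T).\tag{7}$$

(a) By (7), it suffices to show that $E\sum_T\eta_T\le CGR_G$. For the aggregation rule this follows from Lemma 2 and Theorem 2.

For the ridge rule, take $\psi$ from the proof of Theorem 1. Put $\nu_c=\hat J_c-\langle\psi,\hat h_c\rangle$, so that $|\nu_c|\le\delta_c$. In $L^2[0,1]\oplus\mathbb R^G$, define $\Psi=(\psi,\nu/\sqrt\lambda)$ and $H_c=(\hat h_c,\sqrt\lambda\,\mathbf e_c)$, where $\mathbf e_c$ is the $c$-th unit vector. Then $\langle\Psi,H_c\rangle=\hat J_c$, and the ridge weights project $H_T$ onto the span of $H_1,\dots,H_{T-1}$. If $\bar d_T$ is the norm of the residual, the argument for (3) gives

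$$\sum_T\eta_T\le\|\Psi\|\Big(\sum_T\bar d_T^2\Big)^{1/2}.$$

Expanding in principal minors and using (4), the Gram determinant of any $k$ of the $H_c$ is at most

$$\sum_{i=0}^k\binom ki\frac{\lambda^i}{(k-i)!}\le\frac{(1+\lambda k)^k}{k!}\le\big(e(\lambda+1/k)\big)^k.$$

So the $k$-th largest $\bar d_T^2$ is at most $e(\lambda+1/k)$, and $\sum_T\bar d_T^2\le2e(1+\log G)$. Since $\|\Psi\|^2\le1+\sum_c\delta_c^2/\lambda$,

$$\sum_T\eta_T\le\Big(2e\Big(1+\log G+G\sum_c\delta_c^2\Big)\Big)^{1/2}.$$

Jensen's inequality finishes part (a).

(b) Fix $r$. Each date with $r_T=r<\eta_T$ raises the number of errors exceeding $r$ by one, and $r_T=r$ requires that number to be below $s$. There are thus at most $s$ such dates, and none for $r=2$. On every sample path, $\eta_T>r_T$ at no more than $s(L+1)\le\alpha G$ dates. By Chebyshev's inequality, the first two terms of (7) together exceed $2\delta/\sqrt\alpha$ in absolute value with probability at most $\alpha$. This proves coverage.

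If $r_T>2^{-L}$, at least $s$ errors exceed $r_T/2$. Hence $r_T\le1/G+(2/s)\sum_c\eta_c$. The bound on length follows from part (a) and $s\ge\alpha G/(2L+2)$. ∎

With exact inputs, the ridge rule attains total bias of order $\sqrt{\log G}$ without any condition on $q_0$. With sampled data, the term $n^{-2/5}$ is unavoidable, because $\Delta_T$ must be estimated from cohort $T$ alone (Stone, 1980). Once $G$ exceeds $n^{2/5}$ by a power of $\log n$, the average error is of the same order as in an RD with no confounding policy.

## 3 Application: Selection Correction with Many Alternatives

Theorem 2 makes no reference to a cutoff, and it also bears on the Roy model. Suppose an individual chooses $M=D_{v(W)}(U)$ and obtains $Y=Y(M)\in[0,1]$. The observed shifter $W$ is independent of $(U,Y(\cdot))$, and the function $v$ is unknown. Let $P=p(D_{v(W)})$ be the vector of choice probabilities.

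Correcting for selection into alternative $m$ requires

$$\varphi(W)=E[Y\mathbf 1\{M=m\}\mid W].$$

This depends on $W$ only through $P$, a fact familiar from the inversion of Hotz and Miller (1993). But $P$ has $B-1$ free coordinates, and a general Lipschitz regression in that dimension has mean squared error of order $n^{-2/(B+1)}$. Dahl (2002) avoids this curse of dimensionality by assuming that a few choice probabilities suffice. For the exponent of $n$, no such assumption is needed.

**Corollary 1** (Selection correction). *Given $n\ge2$ independent draws of $(Y,M,P)$, there is an estimator $\hat f$ such that, uniformly over populations and shifters,*

$$E\big[(\hat f(P)-\varphi(W))^2\big]\le Cn^{-2/3}(\log n)^{(2B+1)/3}.$$

**Proof.** Apply Theorem 2 with $\mu(u,b)=\mathbf 1\{b=m\}E[Y(m)\mid U=u]$. Some $f\in\mathcal F_\varepsilon$ then satisfies $|f(P)-\varphi(W)|\le\varepsilon$. Let $\hat f$ be the least squares fit of $Y\mathbf 1\{M=m\}$ over $\mathcal F_\varepsilon$.

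For bounded responses and a finite set $\mathcal F$ of bounded functions, the mean squared error of least squares is at most twice that of the best member plus $C(1+\log|\mathcal F|)/n$ (Györfi et al., 2002, Theorem 7.1). Take $\varepsilon=\min\{\frac12,\ n^{-1/3}(\log n)^{(2B+1)/6}\}$. ∎

## 4 Discussion and Conclusion

GST found that a two-cohort comparison of fuzzy discontinuities needs very restrictive conditions. With a history of cohorts, their conditions on jumps and complier effects can be replaced by a standard model of choice. Under additive random utility, changes in take-up can mislead the analyst only a few times, whatever path they follow and however many policies share the cutoff.

With one confounding policy, such as Medicare at age 65, the method is a small least squares problem. It compares the complier intervals themselves and not just their lengths. The quantity $d_T$ can be reported before looking at outcomes, and it bounds the bias at the actual reform date.

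The results have four limits. First, apart from the bound $\sigma d_T$, the accuracy and coverage guarantees are averages over reform dates. They do not protect against a reform that is timed to coincide with, or that causes, a new pattern of take-up. Second, for $B\ge3$ the aggregation rule searches over exponentially many functions, and its constants and logarithmic factors grow with $B$. It establishes what is attainable, and we do not know whether an efficient algorithm attains it. Third, the exact power of the logarithm, between $B-2$ and $B+3/2$, remains open. Fourth, the type distribution must be stable. Lemma 2 tolerates departures from stability, which enter through the $\delta_c$, but their cost adds up across cohorts.
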